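\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Uc}{\mathcal{U}}
\DeclareMathOperator{\sat}{sat}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{Smooth Type-K Monotone Systems Can Replay Any Bounded Smooth Dynamics from an Open Set of Initial States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Hirsch, almost every bounded trajectory of a cooperative and irreducible system approaches the set of equilibria. Without irreducibility, a smooth cooperative system is still type-K monotone. We show that Hirsch's theorem then fails, even in time average. Given any bounded trajectory of any $C^\infty$ vector field, we construct a $C^\infty$ cooperative system with a linear output which, for every initial state in an open set, replays longer and longer initial segments of that trajectory during a set of times of upper density one. In discrete-time, we construct a $C^\infty$ type-K monotone map whose output, for an open set of initial states, asymptotically tracks any given bounded orbit of a $C^\infty$ map.

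We then determine the limits of this phenomenon for $C^1$ cooperative vector fields. Almost every precompact trajectory stays at a given positive distance from the equilibria only during a set of times of lower density zero. Moreover, almost every precompact trajectory converges if each equilibrium is stable or has an irreducible Jacobian matrix. An application to consensus without plus-homogeneity is given.
\end{abstract}

\section{Introduction}

Two classical results shape our picture of cooperative systems. Smale showed that any dynamics can be embedded in one of them, on a repelling hyperplane \cite{Smale}. Hirsch showed that such dynamics cannot be observed: almost every bounded trajectory approaches the set of equilibria \cite{Hirsch85}. Hirsch's theorem assumes that the Jacobian matrix is irreducible, which makes the flow strongly monotone. This assumption fails in networks with one-way couplings, saturations or dead zones.

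Deplano, Franceschelli and Giua \cite{DFG} proposed to replace strong monotonicity by \emph{type-K monotonicity}. This asks that the flow $\varphi$ preserve the order and every strict inequality between components:
\begin{align}
\xi\le\eta\ &\Rightarrow\ \varphi(t,\xi)\le\varphi(t,\eta),\label{eq:mon}\\
\xi\le\eta,\ \xi_i<\eta_i\ &\Rightarrow\ \varphi_i(t,\xi)<\varphi_i(t,\eta),\label{eq:K}
\end{align}
for $t\ge0$. They proved that every monotone system with a $C^1$ vector field has this property. They also proved that it forces convergence, in continuous and discrete-time, when the system has an equilibrium and is plus-homogeneous, i.e., commutes with translations along $\one$.

This paper asks what smoothness and type-K monotonicity imply on their own. A natural hope is that typical trajectories, even if they do not converge, spend almost all of their time near equilibria, or near cycles in discrete-time. We show that this is false.

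\subsection{Main contributions}

Our first goal is to make Smale's dynamics observable from an open set of initial states.
\begin{itemize}
\item For any bounded trajectory of a $C^\infty$ vector field on $\R^m$, there is a $C^\infty$ cooperative system on $\R^{2m+30}$ whose output replays long initial segments of it during a set of times of upper density one (Theorem~\ref{th:ct}). In particular, Hirsch's theorem fails in time average without irreducibility (Corollary~\ref{cor:osc}).
\item For any bounded orbit of a $C^\infty$ map of $\R^m$, there is a $C^\infty$ type-K monotone map of $\R^{4m+11}$ whose first $m$ components track it with an error that tends to zero (Theorem~\ref{th:dt}).
\end{itemize}
Our second goal is to find what survives in continuous-time. The following statements concern precompact trajectories of $C^1$ cooperative systems on open convex domains.
\begin{itemize}
\item For almost every such trajectory, the time average of the speed tends to zero along a sequence of horizons (Theorem~\ref{th:avg}). Hence upper density one in Theorem~\ref{th:ct} cannot be accompanied, in general, by positive lower density.
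\item Almost every such trajectory converges if the Jacobian matrix is irreducible at the unstable equilibria. No irreducibility is needed elsewhere (Theorem~\ref{th:eq}).
\end{itemize}

\subsection{Literature review}

Generic convergence under strong monotonicity, or the closely related strong order preserving property, was developed in \cite{Hirsch85,Polacik,SmithThieme,Takac,EHS}; see also \cite{Smith}. For smooth injective maps with strongly positive derivative, generic precompact orbits converge to cycles \cite{PT}. The results on invariant measures and zero-noise limits in \cite{Hirsch99,JSW} also assume strong monotonicity. The convergence results for type-K monotone systems in \cite{Jiang,DFG,Lins} avoid it, but use a homogeneity condition that makes the dynamics nonexpansive.

Monotonicity alone excludes attracting cycles of cooperative flows \cite{Hirsch85} and chaotic attracting sets of maps \cite{Hirsch19}. These results concern sets which attract a whole neighborhood of themselves, and they do not conflict with ours. The closest negative result is due to Sontag and Wang \cite{SW}, who constructed a cooperative system violating the limit set dichotomy. We borrow from it the idea of obtaining a slow oscillation from two monotone signals that decay from opposite sides. To our knowledge, no earlier example of a smooth cooperative system has a set of initial states of positive measure whose time averages give weight to periodic or chaotic motion.

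Several other ingredients are known. Rings of saturating elements can carry pulses for exponentially long times \cite{HK}. Lemma~\ref{lem:delay} uses the classical phase-function solution of a Riccati equation. Lemma~\ref{lem:slide} applies the sliding method \cite{BN} to the time variable. Outside monotone dynamics, open sets with prescribed statistical behavior were constructed near homoclinic tangencies in \cite{CV}.

\subsection{Structure of the paper}

Section~\ref{sec:pre} fixes the notation. Sections~\ref{sec:ct} and~\ref{sec:dt} contain the constructions in continuous and discrete-time. Section~\ref{sec:pos} contains the convergence results. Section~\ref{sec:ex} gives applications and Section~\ref{sec:end} concludes.

\section{Notation and preliminaries}\label{sec:pre}

We denote by $\|\cdot\|$ the sup-norm and by $\one$ the vector of ones. We write $x\le y$ if $x_i\le y_i$ for all $i$, and $x\ll y$ if $x_i<y_i$ for all $i$. In the constructions, smooth means $C^\infty$.

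\subsection{Dynamical systems}

We consider systems $\dot x=f(x)$ and $x(k+1)=f(x(k))$ on an open convex set $\Xc\subseteq\R^n$, with $f$ at least $C^1$. The flow is $\varphi$ and the set of equilibria is $\Fc$. Stability is meant in the sense of Lyapunov. We denote by $\Bc$ the set of initial states whose forward trajectory is \emph{precompact}, i.e., has compact closure in $\Xc$. The limit set of $\xi\in\Bc$ is $\Omega(\xi)$.

The \emph{empirical measures} of a curve $x$ are $\frac1T\int_0^T\delta_{x(t)}\,dt$. The \emph{upper} and \emph{lower density} of a set of times are the upper and lower limits, as $T\to\infty$, of the fraction of $[0,T]$ that it occupies.

\begin{defn}[Thin sets]
A set is \emph{unordered} if it contains no two points $\xi\ll\eta$. It is \emph{thin} if it is a countable union of unordered sets.
\end{defn}

The closure of an unordered set is unordered, so it meets each line parallel to $\one$ at most once. Thin sets are therefore meager and of Lebesgue measure zero.

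\subsection{Type-K monotone systems}

A vector field is \emph{cooperative} if $\partial f_i/\partial x_j\ge0$ for $i\ne j$. We use the following known facts about $C^1$ cooperative fields on $\Xc$.
\begin{itemize}
\item[(F1)] The flow satisfies \eqref{eq:mon} and \eqref{eq:K}, and the comparison principle for differential inequalities holds \cite[Ch.~3]{Smith}, \cite[Theorem~3]{DFG}.
\item[(F2)] The limit set of each $\xi\in\Bc$ is unordered \cite[Ch.~3]{Smith}.
\end{itemize}
In discrete-time, a nonnegative Jacobian matrix with positive diagonal gives \eqref{eq:mon} and \eqref{eq:K}, by integration along segments.

\subsection{Smale's embedding}

Let $g:\R^m\to\R^m$ be smooth. We will only use $g$ along one bounded trajectory, so we may assume that it has compact support. Let $P:\R^{m+1}\to\R^m$ drop the last component and let $Jv=(v,-\one^\top v)$. Following \cite{Smale}, put
\begin{equation}\label{eq:smale}
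G(y)=Jg(Py)+M(\one^\top y)\one,\qquad y\in\R^{m+1}.
\end{equation}
We take $M$ so large that all entries of $DG$ are at least $1$. Then $G$ is globally Lipschitz and $G\circ J=J\circ g$.

We denote by $\sat$ a smooth, bounded, Lipschitz and nondecreasing scalar function, applied componentwise, which is the identity on a large interval $[-B,B]$.

\section{Replaying dynamics in continuous-time}\label{sec:ct}

We state the main result first and prove it at the end of the section.

\begin{thm}[Continuous-time]\label{th:ct}
Let $g:\R^m\to\R^m$ be $C^\infty$ and let $\zeta:[0,\infty)\to\R^m$ be a bounded solution of $\dot\zeta=g(\zeta)$. Let $n=2m+30$. There are a $C^\infty$ cooperative vector field on $\R^n$ with bounded forward trajectories, a linear map $\Pi:\R^n\to\R^m$ and a nonempty open set $\Uc\subset\R^n$ with the following property.

For every $\xi\in\Uc$ and $\varepsilon\in(0,1)$ there are arbitrarily large $T$ for which one can find $\ell\ge1/\varepsilon$ and disjoint intervals $[a_i,a_i+\ell]\subset[0,T]$, of total length at least $(1-\varepsilon)T$, such that
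\[
\|\Pi\varphi(a_i+s,\xi)-\zeta(s)\|\le\varepsilon\qquad\text{for all $i$ and all }s\in[\varepsilon\ell,\ell].
\]
\end{thm}

The idea is to restart the unstable system \eqref{eq:smale} again and again. In a monotone system a restart uses one rising and one falling signal, and any mismatch between their timings is amplified exponentially during the run. Three levels of rings produce such signals at intervals of order $\log t$, $\log\log t$ and $\log\log\log t$. Each level restarts the next one before the latter loses its timing. The mismatch depends on the initial state, but we make it sweep very slowly through zero. Each time it does so, it remains small for almost all of the time elapsed so far.

\subsection{Slow variables}

For large $t$ let
\[
\Lambda_1=\log t,\qquad\Lambda_2=\log\Lambda_1,\qquad\Lambda_3=\log\Lambda_2,\qquad S=\tfrac12\sin\Lambda_3 .
\]
Define six functions $\omega_{k,\pm}$, $k=1,2,3$, by
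\[
\omega_{1,+}=1/\Lambda_1+\dot S,\qquad \omega_{k,\pm}=1/\Lambda_k\ \text{ in the other five cases.}
\]
To each of them associate
\begin{equation}\label{eq:z}
\rho=\frac{\dot\omega}{2\omega},\qquad z=\omega^2+\dot\rho-\rho^2 .
\end{equation}
Direct differentiation gives, for large $t$ and each $j\ge1$,
\begin{equation}\label{eq:slow}
\omega\sim\frac1{\Lambda_k},\quad \rho=O\Big(\frac1{t\log t}\Big),\quad z=\omega^2+O(t^{-2}),\quad \dot z\le-\frac1{t\log^3t},\quad z^{(j)}=O(t^{-j}).
\end{equation}

\begin{lem}\label{lem:slow}
For each of the six functions $z$ there is a smooth $Z:\R\to(-\infty,0]$, vanishing on $(-\infty,0]$, such that $\dot z=Z(z)$ for large $t$.
\end{lem}

\begin{proof}
The function $z$ eventually decreases to zero, so $Z(z(t))=\dot z(t)$ defines a smooth negative function on some interval $(0,z_0)$. Its $j$-th derivative at $z(t)$ is $(\dot z^{-1}\frac{d}{dt})^j\dot z$. This is a finite sum of terms, each a product of derivatives of $z$ of total order $N+1$ divided by $\dot z^N$, for some $N$. By \eqref{eq:slow}, such a term is $O(t^{-1}\log^{3N}t)$. Thus all derivatives of $Z$ tend to zero at $0$, and $Z$ extends smoothly by zero. After reducing $z_0$, extend it to the right as a negative function.
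\end{proof}

Since our system will be autonomous, we may call its initial time $t_*$. We choose $t_*$ large, with $S(t_*)=0$. We start each equation $\dot z=Z(z)$ in the open interval $(z(t_*+1),z(t_*-1))$. Its solution is then a translate $z(t+a)$ with $|a|<1$.

From now on $z_{k,\pm}$, $\omega_{k,\pm}$ and $\rho$ denote these translates. They still satisfy \eqref{eq:z} and the asymptotic estimates in \eqref{eq:slow}. The estimates in Lemmas~\ref{lem:delay}--\ref{lem:sweep} are uniform in the six shifts, and their constants do not depend on $t_*$.

\subsection{Delay elements}

Fix three smooth functions on $\R$:
\begin{itemize}
\item $\sigma$ is odd, nondecreasing, and equal to $1$ on $[1/4,\infty)$;
\item $\chi$ takes values in $[0,1]$, equals $1$ on $[-4,-2]$, and vanishes outside $(-5,-1)$;
\item $b$ is odd, with $b=0$ on $[0,1]$, $b(x)=1-(x-3)^2$ on $[2,4]$, $b(x)=5-x$ on $[5,\infty)$, and $|b|<1$ on $[1,2]\cup[4,5]$.
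\end{itemize}
An \emph{element of level $k$} has input $u(t)\in[-1,1]$, output $\sigma(x)$ and dynamics
\begin{equation}\label{eq:el}
\dot x=b(x)+u+z_{k,+}\chi(x)-z_{k,-}\chi(-x).
\end{equation}
The interval $[-7,7]$ is forward invariant, and we only consider solutions in it. We call $\sigma(t-\tau)$ a \emph{rising edge} at $\tau$, and $-\sigma(t-\tau)$ a \emph{falling edge} at $\tau$.

\begin{lem}\label{lem:delay}
There is a smooth function $E$ with $E(0)=0$ such that the following holds for large $\tau$, with $\Lambda=\Lambda_k(\tau)$ and $\omega=\omega_{k,+}$.
\begin{itemize}
\item[(a)] If $u=1$ from time $\tau$ on, then $|x(t)-6|\le e^{-(t-\tau-4\Lambda)}$ for $t\ge\tau+4\Lambda$.
\item[(b)] Suppose that $|x(\tau-\frac14)+6|\le e^{-2\Lambda}$ and that, from time $\tau-\frac14$ on, the input is a rising edge at $\tau$. Then the output is a rising edge at a time $\tau'=\tau+(\pi+o(1))\Lambda$, where
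\begin{equation}\label{eq:phase}
\int_\tau^{\tau'}\omega\,dt=\pi+E(\omega(\tau))+O\Big(e^{-2\Lambda}+\frac1{\tau\log\tau}\Big).
\end{equation}
Moreover $|x(t)-6|=O(e^{-(t-\tau')})$ for $t\ge\tau'$.
\end{itemize}
The same statements, with the same $E$, hold with $x,u,\omega_{k,+}$ replaced by $-x,-u,\omega_{k,-}$.
\end{lem}

\begin{proof}
Let $u=1$. Then $\dot x$ is bounded below by a positive constant on $[-7,-4]\cup[-2,5]$. It equals $1$ on $[-1,1]$ and $6-x$ on $[5,7]$. On $[-4,-2]$ the variable $q=x+3$ solves $\dot q=q^2+z_{k,+}$. By \eqref{eq:z}, the solutions of this equation are
\[
q=\rho+\omega\tan\psi,\qquad\dot\psi=\omega,\qquad|\psi|<\pi/2 .
\]
Hence $x$ spends at most $(\pi+o(1))\Lambda$ units of time in $[-4,-2]$, and (a) follows.

For (b), let $\epsilon=e^{-2\Lambda}+1/(\tau\log\tau)$. On $[\tau-\frac14,\tau+\frac14]$ the integral of $1+u$ is $1/2$. So the state remains below $-5$, where $\dot x=-(x+6)+(1+u)$. It follows that $x(\tau+\frac14)=x_*+O(\epsilon)$ for a constant $x_*\in(-6,-5)$ depending only on $\sigma$. Afterwards $x$ increases and crosses $[-1,1]$ at unit speed. The output is therefore a rising edge at the time $\tau'$ when $x=0$. The state reaches $5$ at time $\tau'+O(1)$, which gives the last estimate in (b).

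By \eqref{eq:slow}, on $[\tau,\tau+4\Lambda]$ we have $\omega=\omega(\tau)+O(\epsilon)$, $\rho=O(\epsilon)$ and $z_{k,+}=\omega(\tau)^2+O(\epsilon)$. If $x(\tau_1)=-4$ and $x(\tau_2)=-2$, then
\[
\int_{\tau_1}^{\tau_2}\omega\,dt=\pi-\arctan\frac{\omega(\tau_1)}{1+\rho(\tau_1)}-\arctan\frac{\omega(\tau_2)}{1-\rho(\tau_2)}=\pi-2\arctan\omega(\tau)+O(\epsilon).
\]
The rest of $[\tau,\tau']$ has length $I(\omega(\tau))+O(\epsilon)$, where
\[
I(w)=\frac14+\int_{[x_*,-4]\cup[-2,0]}\frac{dx}{1+b(x)+w^2\chi(x)} .
\]
This proves \eqref{eq:phase} with $E(w)=wI(w)-2\arctan w$, and \eqref{eq:phase} gives $\tau'-\tau\sim\pi\Lambda$. The final assertion follows from the symmetry of \eqref{eq:el}.
\end{proof}

Here and in the next lemma, if the hypothesis on the input holds only up to some time, then so does the conclusion.

\subsection{Rings}

For $p,q\in[-1,1]$ define
\[
p\wedge q=\tfrac12(1+p)(1+q)-1,\qquad p\vee q=1-\tfrac12(1-p)(1-q).
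\]
These functions are smooth, nondecreasing in each argument, and take values in $[-1,1]$. They equal the minimum and the maximum, respectively, when one argument is $\pm1$.

A \emph{ring of level $k$} consists of four elements $x_0,\dots,x_3$ of level $k$, with indices modulo $4$. It has a \emph{control pair} $(v,v')$, and the inputs of its elements are
\[
u_0=\sigma(x_3)\wedge v,\qquad u_1=\sigma(x_0),\qquad u_2=\sigma(x_1)\vee v',\qquad u_3=\sigma(x_2).
\]
Its \emph{output pair} is $(\sigma(x_0),\sigma(x_2))$ and its \emph{parked state} is $(-6,-6,6,6)$.

\begin{lem}\label{lem:ring}
The following holds for a ring of level $k$, when $\tau$ and $t_0$ are large.
\begin{itemize}
\item[(a)] Let $(v,v')=(-1,1)$ from time $\tau$ on. For $t\ge\tau+9\Lambda_k(\tau)$, the ring is within $e^{-(t-\tau-9\Lambda_k(\tau))}$ of its parked state, and its output pair is $(-1,1)$.
\item[(b)] Let $|t_0-s_0|\le1$. Suppose that at some time before $\min(t_0,s_0)-\frac14$ the ring is within $e^{-3\Lambda_k(t_0)}$ of its parked state. Suppose that from then on $v$ is a rising edge at $t_0$ and $v'$ is a falling edge at $s_0$. Then, for $j=0,1,\dots$ and as long as
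\begin{equation}\label{eq:sep}
|t_j-s_j|\le\Lambda_k(t_j),
\end{equation}
element $j$ turns a rising edge at $t_j$ into one at $t_{j+1}$, and element $j+2$ turns a falling edge at $s_j$ into one at $s_{j+1}$, as in Lemma~\ref{lem:delay}(b). The outputs are constant between these edges.
\end{itemize}
\end{lem}

\begin{proof}
In (a) we have $u_0=-1$ and $u_2=1$. Apply Lemma~\ref{lem:delay}(a) to elements $0$ and $2$, and then to elements $1$ and $3$.

In (b), the control edges occur while $\sigma(x_3)=1$ and $\sigma(x_1)=-1$, so they reach elements $0$ and $2$ unchanged. Afterwards $(v,v')=(1,-1)$ and each input is the output of the preceding element.

Suppose that elements $j$ and $j+2$ satisfy the initial condition of Lemma~\ref{lem:delay}(b) when their input edges arrive. This holds for $j=0,1$ by hypothesis. Let $\Lambda=\Lambda_k(t_j)$. Both delays are $(\pi+o(1))\Lambda$, so \eqref{eq:sep} gives
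\[
\min(t_{j+1},s_{j+1})\ge\max(t_j,s_j)+2.1\Lambda .
\]
For $j\ge1$, element $j+1$ emits its falling edge at $s_j$, and its input remains $-1$ until $t_{j+1}-\frac14$. At that time it is within $O(e^{-2.1\Lambda})$ of $-6$, hence within $e^{-2\Lambda_k(t_{j+1})}$. Likewise, element $j+3$ emits its rising edge at $t_j$, keeps the input $1$ until $s_{j+1}-\frac14$, and is then within $e^{-2\Lambda_k(s_{j+1})}$ of $6$. Thus no transition is interrupted, and the induction continues.
\end{proof}

In case (b), the output pair changes only for odd $j$. One of its components rises at $t_j$ and the other falls at $s_j$.

\subsection{The complete system}

We make two normalizations. First, we assume $\zeta(0)=0$; the general case follows by translating $g$ and, at the end, the variable $y^A$ below. Second, we assume that the cooperative field $G$ in \eqref{eq:smale} has Lipschitz constant at most $1/10$. This is achieved by multiplying $g$ and $G$ by a small positive constant, and is undone at the end by rescaling time. We choose $B\ge1+\sup\|J\zeta\|$ in the definition of $\sat$.

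The system consists of the following parts.
\begin{enumerate}
\item The six slow variables, with state coordinates $z_{k,+}$ and $-z_{k,-}$.
\item Two variables with $\dot w=b(w)+1$ and $\dot w'=b(w')-1$. We put $(v_0,v_0')=(\sigma(w),\sigma(w'))$.
\item One ring of level $1$ with control pair $(v_0,v_0')$. Its output pair is called $(v_1,v_1')$.
\item For $k=2,3$, two rings of level $k$. Ring $A$ has control pair $(v_{k-1},v_{k-1}')$ and ring $B$ has control pair $(v_{k-1}',v_{k-1})$. We put
\[
v_k=\sigma(x_0^A)\vee\sigma(x_0^B),\qquad v_k'=\sigma(x_2^A)\wedge\sigma(x_2^B).
\]
When one ring has output pair $(-1,1)$, the pair $(v_k,v_k')$ is the output pair of the other.
\item Two vectors $y^A,y^B\in\R^{m+1}$, described next.
\end{enumerate}
Let $\alpha:\R\to[0,1]$ be smooth, with $\alpha=0$ on $(-\infty,0]$ and $\alpha(1)=1$. Put
\[
F(y,v)=\alpha(v)G(\sat y)+(1-\alpha(-v))\sat y-y .
\]
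Let $C_0$ be a bound for $\|\partial F/\partial v\|$ on $\R^{m+1}\times[-1,1]$, and set
\begin{equation}\label{eq:y}
\dot y^A=F(y^A,v_3)+C_0(v_3+v_3')\one,\qquad \dot y^B=F(y^B,v_3')+C_0(v_3+v_3')\one .
\end{equation}
The output of the system is $\Pi x=Py^A+Py^B$.

The dimension is $6+2+20+2(m+1)=2m+30$. Each right-hand side is smooth and nondecreasing in all the other state coordinates, on the whole of $\R^n$. The slow variables are bounded in forward time. Along any trajectory, the derivative of every other coordinate is minus that coordinate plus a bounded term. So all forward trajectories are bounded.

The open set $\Uc$ is defined by the following conditions at time $t_*$. The slow variables lie in the intervals chosen above. Both $-w$ and $w'$ lie in $(\frac12,\frac34)$. The ring of level $1$ is at distance less than $t_*^{-4}$ from its parked state. All remaining coordinates lie in $(-7,7)$.

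For such an initial state, $v_0$ is a rising edge at some $t_0$ and $v_0'$ is a falling edge at some $s_0$, with $t_0,s_0\in(t_*+\frac12,t_*+\frac34)$. So Lemma~\ref{lem:ring}(b) applies to the ring of level $1$.

\begin{lem}\label{lem:sweep}
If $t_*$ is large, then for every initial state in $\Uc$ the ring of level $1$ satisfies \eqref{eq:sep} for all $j$. Moreover, there are arbitrarily large $T$ such that
\[
|t_j-s_j|=O\big(\Lambda_3(T)/\Lambda_2(T)\big)\qquad\text{whenever }T/\Lambda_2(T)\le t_j\le T .
\]
\end{lem}

\begin{proof}
Let $\Theta$ be a primitive of $1/\log t$, and put
\[
d_j=\Theta(t_j)-\Theta(s_j),\qquad D_j=d_j+S(t_j).
\]
Taking the time shifts into account,
\[
\omega_{1,+}=\dot\Theta+\dot S+O\Big(\frac1{t\log^2t}\Big),\qquad\omega_{1,-}=\dot\Theta+O\Big(\frac1{t\log^2t}\Big),\qquad|\dot S|\le\frac1{t\Lambda_1\Lambda_2}.
\]
Suppose that \eqref{eq:sep} holds up to index $j$. Then $\omega_{1,+}(t_j)-\omega_{1,-}(s_j)=O(1/(t_j\log t_j))$. Subtract the identities \eqref{eq:phase} for the rising and the falling edge. Since $e^{-2\Lambda_1}=t^{-2}$ and $t_{j+1}-t_j\sim\pi\log t_j$, we obtain
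\begin{equation}\label{eq:D}
|D_{j+1}-D_j|\le\frac{C}{t_j\log t_j}\le C'\Big(\frac1{\log t_j}-\frac1{\log t_{j+1}}\Big).
\end{equation}
Since $S(t_*)=0$, we have $D_0=O(1/\log t_*)$. Summing \eqref{eq:D} gives $|D_{j+1}|<1/4$ if $t_*$ is large. Hence $|d_{j+1}|<3/4$, which implies \eqref{eq:sep} for $j+1$. This proves the first assertion.

The function $S$ takes both values $\pm1/2$ at arbitrarily large times, and $S(t_{j+1})-S(t_j)=O(1/t_j)$. Therefore $d_j=D_j-S(t_j)$ changes sign infinitely often. Let $d_Nd_{N+1}\le0$ and $T=t_N$. Then $|d_N|\le|d_{N+1}-d_N|=O(1/T)$.

Evaluate $\Lambda_1,\Lambda_2,\Lambda_3$ at $T$. If $T/\Lambda_2\le t_j\le T$, then $\log T-\log t_j\le\Lambda_3$. By \eqref{eq:D} and the bound on $\dot S$,
\[
|d_j|\le|d_N|+|D_j-D_N|+|S(t_j)-S(T)|=O\Big(\frac1T+\frac{\Lambda_3}{\Lambda_1^2}+\frac{\Lambda_3}{\Lambda_1\Lambda_2}\Big).
\]
Since $|t_j-s_j|=O(\Lambda_1|d_j|)$, the second assertion follows.
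\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ct}]
Fix an initial state in $\Uc$ and $\kappa\in(0,1/2)$. Let $T\to\infty$ along the values given by Lemma~\ref{lem:sweep}. We write $\Lambda_k$ for $\Lambda_k(T)$ and note that $\Lambda_k(t)\sim\Lambda_k$ uniformly on $[T/\Lambda_2,T]$. Put
\[
\ell_k=2\pi(1-\kappa)\Lambda_k,\qquad\delta=\Lambda_3/\Lambda_2 .
\]
Say that level $k$ has a \emph{switch} at $\tau$ if, throughout $[\tau-\ell_k,\tau+\ell_k]$, one of $v_k,v_k'$ is a rising edge at $\tau$ and the other is a falling edge at $\tau+O(\delta)$. We call $[\tau,\tau+\ell_k]$ its \emph{active interval}.

\emph{Step 1: level $1$.} Consider the times $t_j\in[T/\Lambda_2,T]$ with $j$ odd. They are spaced by $(2\pi+o(1))\Lambda_1$. By Lemma~\ref{lem:sweep}, all of them except possibly the first and the last are switches. Their active intervals are disjoint and cover a fraction $1-\kappa-o(1)$ of $[t_*,T]$.

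\emph{Step 2: levels $2$ and $3$.} Let $k\in\{2,3\}$ and let level $k-1$ have a switch at $\tau$. By symmetry, assume that $v_{k-1}$ rises. Ring $A$ has control pair $(-1,1)$ on $[\tau-\ell_{k-1},\tau-1]$. Since $\Lambda_k=o(\ell_{k-1})$, part (a) of Lemma~\ref{lem:ring} shows that part (b) applies to this ring. Denote its edge times again by $t_j,s_j$, so that $t_0=\tau$ and $s_0=\tau+O(\delta)$.

Let $\bar\omega=1/\Lambda_k(\tau)$. On $[\tau-1,\tau+\ell_{k-1}]$ we have $\omega_{k,\pm}=\bar\omega+O(1/\tau)$ and $e^{-2\Lambda_k(t)}=O(\Lambda_{k-1}^{-2})$. By \eqref{eq:phase}, both $t_{j+1}-t_j$ and $s_{j+1}-s_j$ equal
\[
\frac{\pi+E(\bar\omega)}{\bar\omega}+O\Big(\frac{\Lambda_k}{\Lambda_{k-1}^2}\Big).
\]
The active interval contains $O(\Lambda_{k-1}/\Lambda_k)$ steps. By induction, \eqref{eq:sep} holds throughout it, with
\[
|t_j-s_j|=O(\delta+1/\Lambda_{k-1})=O(\delta).
\]
Meanwhile ring $B$ has control pair $(-1,1)$ from time $\tau+1$ on. So its output pair is $(-1,1)$ on $[\tau+10\Lambda_k,\tau+\ell_{k-1}]$, and there $(v_k,v_k')$ is the output pair of ring $A$.

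Thus all but a bounded number of the times $t_j\in[\tau,\tau+\ell_{k-1}]$ with $j$ odd are switches of level $k$, with disjoint active intervals contained in $[\tau,\tau+\ell_{k-1}]$. They cover a fraction $1-\kappa-o(1)$ of it. Altogether, we obtain disjoint active intervals of level $3$ which cover a fraction $(1-\kappa)^3-o(1)$ of $[t_*,T]$.

\emph{Step 3: the output.} Let level $3$ have a switch at $\tau$, and assume by symmetry that $v_3$ rises. On $[\tau-\ell_3,\tau+\ell_3]$, the sum $v_3+v_3'$ vanishes outside $[\tau-1,\tau+1]$, and the integral of its absolute value is $O(\delta)$. Since $F(y,-1)=-y$ and $\ell_3\ge\Lambda_3$,
\[
y^A(\tau-1)=O(e^{-\ell_3})=O(\delta),\qquad y^B(t)=O(e^{-(t-\tau)})\quad\text{for }t\in[\tau+1,\tau+\ell_3].
\]
Define
\[
\hat y(t)=J\zeta\Big(\int_{\tau-1}^t\alpha(v_3(s))\,ds\Big).
\]
This curve solves $\dot{\hat y}=F(\hat y,v_3)$. Indeed, for $t\le\tau$ we have $v_3\le0$ and $\hat y=0$, and for $t\ge\tau$ we have $\alpha(-v_3)=0$. Gronwall's inequality on $[\tau-1,\tau+1]$ gives $\|y^A(\tau+1)-\hat y(\tau+1)\|=O(\delta)$.

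After that time, both curves solve $\dot y=G(y)$ as long as their distance is at most $1$. Hence, on $[\tau+1,\tau+\ell_3]$,
\[
\|y^A-\hat y\|=O(\delta e^{\ell_3/10})=O\big(\Lambda_3\,\Lambda_2^{\pi/5-1}\big)=o(1).
\]
On this interval $\hat y(t)=J\zeta(t-\tau-c)$, where $c=\int_0^1(1-\alpha(\sigma(s)))\,ds$. Therefore
\[
\Pi x(t)=\zeta(t-\tau-c)+o(1)+O(e^{-(t-\tau)}),
\]
uniformly over the switches. Choose $\kappa$ with $(1-\kappa)^3>1-\varepsilon$ and take the intervals $[\tau+c,\tau+\ell_3]$, whose common length tends to infinity. Moving the initial time from $t_*$ to $0$ completes the proof.
\end{proof}

\section{Replaying dynamics in discrete-time}\label{sec:dt}

In discrete-time, two saturated signals can switch at exactly the same step for an open set of initial states. This gives a stronger conclusion.

\begin{thm}[Discrete-time]\label{th:dt}
Let $g:\R^m\to\R^m$ be $C^\infty$ and let $\zeta(k+1)=g(\zeta(k))$, $k\ge0$, be a bounded orbit. Let $n=4m+11$ and let $\Pi$ be the projection of $\R^n$ on its first $m$ components. There are a $C^\infty$ map $f:\R^n\to\R^n$, whose Jacobian matrix is everywhere nonnegative with positive diagonal, and a nonempty open set $\Uc$ of points with bounded orbits, such that
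\[
\lim_{k\to\infty}\|\Pi f^k(\xi)-\zeta(k)\|=0\qquad\text{for all }\xi\in\Uc .
\]
\end{thm}

We first show that rapidly decaying inputs can be generated exactly. Consider two scalar variables, updated by $a\mapsto a/(1-a)$ for $a\le0$ and by $a'\mapsto a'/(1+a')$ for $a'\ge0$. Extend these to smooth maps of $\R$ with positive derivative. For an open set of initial states,
\begin{equation}\label{eq:clock}
a(k)=-\frac1{k+1+h},\qquad a'(k)=\frac1{k+1+h'},\qquad|h|,|h'|<\tfrac13 .
\end{equation}

\begin{lem}\label{lem:input}
Let $c(k)$ be a sequence of vectors decaying faster than every power of $k$. There is a smooth function $\phi(a,a')$, nondecreasing in both variables, such that $\phi(a(k),a'(k))=c(k)$ for all sequences \eqref{eq:clock}.
\end{lem}

\begin{proof}
Let $H$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. For $j\ge0$, put $K_j(s)=1-H(1/s-j-1)$ if $s>0$, and $K_j(s)=0$ otherwise. Each $K_j$ is smooth and nondecreasing, and its derivatives of any fixed order grow at most polynomially in $j$. Both $K_j(-a(k))$ and $K_j(a'(k))$ equal $1$ if $j\ge k$ and $0$ if $j<k$.

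Let $\Delta_j^+$ and $\Delta_j^-$ be the positive and negative parts of $c(j+1)-c(j)$. The series
\[
\phi(a,a')=\sum_{j\ge0}\big[\Delta_j^-K_j(a')-\Delta_j^+K_j(-a)\big]
\]
converges uniformly with all its derivatives, and it telescopes to $c(k)$ at $(a(k),a'(k))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dt}]
We use three units $w_i=(r_i,r_i',y_i)\in\R\times\R\times\R^{m+1}$, with indices modulo $3$. Let $G$ be as in \eqref{eq:smale}, and put
\[
\hat G(r,r',y)=(r,r',G(y)),\qquad W(k)=(1,-1,J\zeta(k)).
\]
Then $W(k+1)=\hat G(W(k))$. Let $L\ge2$ be a Lipschitz constant of $\hat G$, let $\mu=1/(2L^2)$, and take $B\ge1+\sup\|W\|$ in the definition of $\sat$.

\emph{Step 1: a reference orbit.} Let \emph{epoch} $j$ be the set of times $j^2\le k<(j+1)^2$. During this epoch, define
\[
\hat w_i(k)=\begin{cases}W(k)&\text{if }j\equiv i\quad\text{(run)},\\ \mu^{k-j^2}W(j^2)&\text{if }j\equiv i+1\quad\text{(erase)},\\ 2^{k-(j+1)^2}W((j+1)^2)&\text{if }j\equiv i+2\quad\text{(load)}.\end{cases}
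\]
Then $\hat w_i(k+1)$ is obtained from $\hat w_i(k)$ by applying $\hat G$, $\mu I$ or $2I$, respectively, and adding a correction $c_i(k)$. The correction vanishes except at the last step of an erasing epoch, where it is $O(2^{-\sqrt k})$. Let $\phi_i$ be the function that Lemma~\ref{lem:input} gives for $c_i$.

\emph{Step 2: the map.} Let $\beta$ be smooth, odd and nondecreasing, equal to $0$ on $[0,0.6]$ and to $1$ on $[0.9,\infty)$. Put
\[
\theta_i=\beta(r_i)^2\big(1-\beta(r_{i+1})^2\big)\in[0,1],\qquad\Sigma=\sum_i\big(\beta(r_i)+\beta(r_i')\big).
\]
The state consists of an output $o\in\R^m$, the three units, and $a,a'$. The first two groups are updated by
\begin{align*}
o&\mapsto\mu o+\sum_i\theta_iP\big[G(\sat y_i)-\mu\sat y_i\big]+C_0\Sigma\one,\\
w_i&\mapsto\mu w_i+\theta_i\big[\hat G(\sat w_i)-\mu\sat w_i\big]+\theta_{i+2}(2-\mu)\sat w_i+C_0\Sigma\one+\phi_i(a,a').
\end{align*}
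The factors that multiply the $\theta$'s are bounded and nondecreasing. For large $C_0$, the right-hand sides are therefore also nondecreasing in each $\beta(r_l)$. So the Jacobian matrix is nonnegative, and the diagonal entries in these rows are at least $\mu$.

\emph{Step 3: errors.} Suppose that at a time $k$ in epoch $j$, each $w_i$ is within $1/10$ of $\hat w_i(k)$. Then $\Sigma=0$, $\beta(r_j)=1$ and $\beta(r_{j+1})=0$. Hence $\theta_j=1$ and the other two $\theta$'s vanish. At this step, the error $\|w_i-\hat w_i\|$ is thus multiplied by $\mu$ if unit $i$ is erasing, and by at most $L$ otherwise.

Each unit erases during $k/3+O(\sqrt k)$ of the first $k$ steps. The product of its factors is therefore at most $2^{-k/3+O(\sqrt k)}$, which is bounded and tends to zero. So sufficiently small initial errors stay below $1/10$ and tend to zero. Together with \eqref{eq:clock}, this defines $\Uc$. Finally,
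\[
o(k+1)-\zeta(k+1)=\mu\big(o(k)-\zeta(k)\big)+\epsilon(k),\qquad\epsilon(k)\to0,
\]
so $o(k)-\zeta(k)\to0$.
\end{proof}

\section{How to recover convergence}\label{sec:pos}

\subsection{Convergence along a sequence of horizons}

The next result shows that Theorem~\ref{th:dt} has no analogue for flows: the interruptions in Theorem~\ref{th:ct} cannot be avoided.

\begin{thm}[Time averages]\label{th:avg}
Let $f$ be a $C^1$ cooperative vector field on an open convex set. Every sequence of times tending to infinity has a subsequence $(T_k)$ such that, for all $\xi\in\Bc$ outside a thin set,
\[
\lim_{k\to\infty}\frac1{T_k}\int_0^{T_k}\|f(\varphi(t,\xi))\|\,dt=0 .
\]
In particular, $\Omega(\xi)$ contains an equilibrium for these $\xi$.
\end{thm}

Type-K monotonicity enters through the following lemma. A point is \emph{recurrent} if it belongs to its own limit set.

\begin{lem}\label{lem:slide}
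Let $\xi\ll\eta$ be points of $\Bc$. Let $(p,q)$ be a recurrent point of the product flow $\varphi\times\varphi$ in the limit set of $(\xi,\eta)$. Then $\varphi(h,p)\le q$ for all $h\ge0$.
\end{lem}

\begin{proof}
For small $h\ge0$ we have $\varphi(h,\xi)\le\eta$, and hence $\varphi(h,p)\le q$. Suppose that the largest interval $[0,h^*]$ on which the latter holds is bounded. Let $x$ and $y$ be the trajectories of $p$ and $q$.

By \eqref{eq:K}, for each $i$ either $x_i(t+h^*)<y_i(t)$ for all large $t$, or equality holds for all $t\ge0$. In the second case $x_i(t+h)\le x_i(t+h^*)$ for all $t\ge0$ and $h\in[0,h^*]$. So $x_i$ is eventually nondecreasing, and hence convergent. Since the trajectory of $p$ lies in $\Omega(p)$, the function $x_i$ is constant, and $y_i$ is the same constant.

It follows that there are $t_1$ and $\delta>0$ with $x(t_1+h)\le y(t_1)$ for all $h\in[0,h^*+\delta]$. By monotonicity, the same holds at all later times. Passing to the limit along times at which $(x(t),y(t))\to(p,q)$ contradicts the maximality of $h^*$.
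\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:avg}]
Let $\Psi(x)=\sum_i\arctan x_i$ and $M_T(\xi)=\frac1T\int_0^T\Psi(\varphi(t,\xi))\,dt$. This function is nondecreasing on $\Bc$. Extend it to a bounded nondecreasing function on $\R^n$ by taking its supremum over the points of $\Bc$ below a given point, with value $-n\pi/2$ if there are none. By a diagonal argument, choose the subsequence so that $M_{T_k}$ converges on $\mathbb{Q}^n$. Let $\underline M$ and $\overline M$ be its lower and upper limits. Inserting a rational point shows that $\xi\ll\eta$ implies $\overline M(\xi)\le\underline M(\eta)$.

For rational $a$, let $\mathcal N_a$ be the set of $\xi\in\Bc$ such that $\underline M(\xi)<a$ and $\overline M(\eta)\ge a$ for all $\eta\in\Bc$ with $\eta\gg\xi$. It contains no chain $\xi_1\ll\xi_2\ll\xi_3$, since this would give $a\le\overline M(\xi_2)\le\underline M(\xi_3)<a$. So it is a union of two unordered sets, and $\mathcal N=\bigcup_a\mathcal N_a$ is thin.

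Let $\xi\in\Bc\setminus\mathcal N$, and let $\nu$ be a limit point of its empirical measures along $(T_k)$. Given $\epsilon>0$, there is $\eta\in\Bc$ with $\eta\gg\xi$ and $\overline M(\eta)<\underline M(\xi)+\epsilon$. Along a further subsequence, the empirical measures of $(\xi,\eta)$ converge to an invariant measure $\hat\nu$ with first marginal $\nu$. By the Poincar\'e recurrence theorem, Lemma~\ref{lem:slide} applies to $\hat\nu$-almost every $(p,q)$. Therefore
\[
\int\sum_i\sup_{h\ge0}\arctan\varphi_i(h,p)\,d\nu\le\int\Psi(q)\,d\hat\nu\le\overline M(\eta)\le\int\Psi\,d\nu+\epsilon .
\]
Since $\epsilon$ is arbitrary, $\nu$-almost every $p$ satisfies $\varphi(h,p)\le p$ for all $h\ge0$. Invariance gives $\int\Psi(\varphi(h,p))\,d\nu=\int\Psi\,d\nu$, so equality holds almost everywhere for every rational $h\ge0$. Hence $\int\|f\|\,d\nu=0$ for every limit point $\nu$, which proves the theorem.
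\end{proof}

\subsection{Irreducibility at the equilibria}

\begin{thm}[Convergence]\label{th:eq}
Let $f$ be a $C^1$ cooperative vector field on an open convex set. Suppose that each equilibrium is stable or has an irreducible Jacobian matrix. Then the trajectory of every $\xi\in\Bc$ outside a thin set converges to an equilibrium.
\end{thm}

\begin{proof}
By Theorem~\ref{th:avg}, we may assume that $\Omega(\xi)$ contains an equilibrium $\bar x$. If $\bar x$ is stable, the trajectory converges to it. It remains to show that the set of $\xi$ for which $A=Df(\bar x)$ is irreducible and $\Omega(\xi)\ne\{\bar x\}$ is thin. Fix such a point, with trajectory $x(t)$.

By the Perron--Frobenius theorem, $A$ has a dominant eigenvalue $\lambda$, with right and left eigenvectors $r,l\gg0$ such that $e^{-\lambda t}e^{At}\to rl^\top$. Linearizing the flow at $\bar x$ gives the following.
\begin{itemize}
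\item[(L)] Let $\rho_j\downarrow0$ and $(p_j-\bar x)/\rho_j\to a$. If $l^\top a>0$, then $\varphi(\tau,p_j)\gg\bar x$ for some $\tau$ and all large $j$. If $l^\top a<0$, the same holds with $\ll$.
\end{itemize}
In particular, if all $p_j$ lie in $\Omega(\xi)$, then $l^\top a=0$ by (F2).

For each small $\rho>0$, choose $s_j\to\infty$ with $x(s_j)\to\bar x$, and let $t_j$ be the first later time at which $\|x(t_j)-\bar x\|=\rho$. Since $\bar x$ is an equilibrium, $t_j-s_j\to\infty$.

\emph{Step 1: $\lambda>0$.} Otherwise, there is $\tau$ with $\|e^{A\tau}a\|\le\|a\|/2$ whenever $l^\top a=0$. A limit point $p_\rho$ of $x(t_j-\tau)$ lies in $\Omega(\xi)$ and satisfies $\|p_\rho-\bar x\|\le\rho=\|\varphi(\tau,p_\rho)-\bar x\|$. Let $a$ be a limit point of $(p_\rho-\bar x)/\rho$ as $\rho\to0$. Then $l^\top a=0$, $\|a\|\le1$ and $\|e^{A\tau}a\|=1$, a contradiction.

\emph{Step 2: the trajectory $y$ of any $\eta\in\Bc$ with $\eta\gg\xi$ satisfies $y(t)\gg\bar x$ at some time.} Suppose not. Then no point of $\Omega(\eta)$ is $\gg\bar x$. If $q\in\Omega(\eta)$ and $q\ge\bar x$, then (L), applied to $\bar x+\rho_j(q-\bar x)$, forces $q=\bar x$. By compactness, $y(t)$ is therefore close to $\bar x$ whenever $t$ is large and $x(t)$ is close enough to $\bar x$.

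Put $V=l^\top(y-x)$. Since $l^\top Df\ge\frac\lambda2l^\top$ near $\bar x$, for small $\rho$ and large $j$ we have $\dot V\ge\frac\lambda2V$ on $[s_j,t_j]$.

Next we bound the speed by $V$. For a small fixed $h>0$ we have $\varphi(h,\xi)\le\eta$ and $\xi\le\varphi(h,\eta)$. Hence $x(t\pm h)\le y(t)$ for $t\ge h$. Since $\ddot x=Df(x)\dot x$ and $Df$ is bounded along the trajectory, we may also assume that
\[
\|x(t\pm h)-x(t)\mp h\dot x(t)\|\le\tfrac h2\|\dot x(t)\| .
\]
Considering a component of $\dot x(t)$ of largest modulus gives $\|y(t)-x(t)\|\ge\frac h2\|\dot x(t)\|$. Thus $\|\dot x\|\le CV$, and
\[
\rho-o(1)\le\int_{s_j}^{t_j}\|\dot x\|\,dt\le\frac{2C}\lambda V(t_j).
\]
Passing to limit points, we obtain $p_\rho\in\Omega(\xi)$ and $q_\rho\in\Omega(\eta)$ with $p_\rho\le q_\rho$, $\|p_\rho-\bar x\|=\rho$ and $l^\top(q_\rho-p_\rho)\ge c\rho$, where $c=\lambda/(2C)$.

Let $q_\rho'$ be the point of the segment from $p_\rho$ to $q_\rho$ with $l^\top(q_\rho'-p_\rho)=c\rho$. Along a sequence $\rho\to0$, the vectors $(p_\rho-\bar x)/\rho$ and $(q_\rho'-\bar x)/\rho$ converge to some $a$ and $a'$. We have $l^\top a=0$, so $l^\top a'=c>0$. By (L), $\varphi(\tau,q_\rho)\ge\varphi(\tau,q_\rho')\gg\bar x$ for some $\tau$ and $\rho$, a contradiction.

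\emph{Step 3: thinness.} There is $\delta_0>0$ such that $f(\bar x+\delta r)\ge\frac\lambda2\delta r$ for $0\le\delta\le\delta_0$. Compare a trajectory with the subsolutions $\bar x+\min(\delta e^{\lambda t/2},\delta_0)\,r$. This shows that a precompact trajectory which is $\gg\bar x$ at some time is eventually $\ge\bar x+\delta_0r$.

Choose a rational point $z$ with $\bar x\ll z\ll\bar x+\delta_0r$. The trajectory of $\xi$ is never $\gg z$, because $\bar x\in\Omega(\xi)$. By Step~2, the trajectory of every $\eta\in\Bc$ with $\eta\gg\xi$ is eventually $\gg z$. For fixed $z$, the points of $\Bc$ with these two properties form an unordered set. There are countably many $z$, which completes the proof.
\end{proof}

\section{Examples of application}\label{sec:ex}

\subsection{Dynamical systems}

\textbf{Oscillations.} The harmonic oscillator already rules out a time-averaged version of Hirsch's theorem.

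\begin{cor}\label{cor:osc}
There are a $C^\infty$ cooperative system on $\R^{34}$ with bounded forward trajectories, a nonempty open set $\Uc$ and $c>0$ such that the set of times
\[
\{t\ge0:\ \operatorname{dist}(\varphi(t,\xi),\Fc)\ge c\}
\]
has upper density one for every $\xi\in\Uc$, and lower density zero for almost every $\xi\in\Uc$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{th:ct} to $\zeta(t)=(\cos t,\sin t)$. The trajectories from the set $\Uc$ constructed there stay in a common bounded set. By Gronwall's inequality, there is $c>0$ such that $\operatorname{dist}(x(t),\Fc)<c$ implies $\|\Pi x(t+\pi)-\Pi x(t)\|<1$. On the other hand, $\|\zeta(s+\pi)-\zeta(s)\|\ge\sqrt2$ for all $s$. This gives the first claim. The second follows from Theorem~\ref{th:avg}, since $\|f\|$ has a positive lower bound on each compact set disjoint from $\Fc$.
\end{proof}

\textbf{Chaos.} Let $\nu$ be a compactly supported ergodic probability measure of a $C^\infty$ vector field or map. By Birkhoff's theorem, some bounded trajectory $\zeta$ has empirical measures converging to $\nu$. In continuous-time, Theorem~\ref{th:ct} then makes $\nu$ a limit point of the empirical measures of the output, for every initial state in $\Uc$. For instance, any ergodic measure of the Lorenz attractor is observed in this sense in a cooperative system of dimension $36$. In discrete-time, Theorem~\ref{th:dt} makes the empirical measures of the output converge to $\nu$.

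\subsection{Multi-agent systems}

Theorem~\ref{th:eq} gives a consensus criterion for agents with scalar states $\dot x_i=f_i(x)$. It needs neither plus-homogeneity nor an irreducible Jacobian matrix.

\begin{cor}
Let $f$ be $C^1$ and cooperative on $\R^n$, and suppose that $\Fc=\{c\one:c\in\R\}$. Then the agents converge to a consensus state from every initial state outside a thin set.
\end{cor}

\begin{proof}
By monotonicity, every cube $[a,b]^n$ is forward invariant. Hence $\Bc=\R^n$ and every equilibrium is stable. Theorem~\ref{th:eq} applies.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Smoothness and type-K monotonicity do not prevent complicated dynamics from being observed on open sets of initial states. In discrete-time, the output can track any bounded orbit of a smooth map. In continuous-time, it can replay any bounded smooth dynamics during a set of times of upper density one, although almost every precompact trajectory must also spend almost all of its time near equilibria along some sequence of horizons. Generic convergence of flows is restored by irreducibility at the unstable equilibria alone.

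Our examples are robust with respect to the initial state. The continuous-time ones are not robust with respect to the vector field, since a small irreducible perturbation brings Hirsch's theorem back into force. We have not tried to minimize the dimensions. The constructions use functions that are constant on intervals, and we do not know whether Theorem~\ref{th:ct} holds with an analytic cooperative vector field.

\end{document}
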